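# Gradient Alignment for T-PILAF: A Short Proof by Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preference learning fits a language model to pairwise comparisons, although its purpose is to raise a regularized oracle reward. Feng et al. (2025) proved that their sampling scheme T-PILAF makes the gradients of these two objectives proportional, up to a second-order error. We give a short proof of this theorem by a different mechanism. One gradient is linear in the likelihood ratios $t$ of the preference labels, and the other is the same expression with $\log t$ in place of $t$. Gradient alignment thus reduces to $\log t\approx t-1$. The proof uses the original hypotheses, gives the error in closed form, and lowers the numerical constant in the error bound from $0.1$ to $2/27$.

## 1 Introduction

Reinforcement Learning from Human Feedback (RLHF) trains a language model on comparisons between its responses. In Direct Preference Optimization (DPO) (Rafailov et al., 2023), training minimizes a logistic loss $\mathcal L$. The resulting policy is judged by a different quantity, its KL-regularized oracle reward $J$.

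Feng et al. (2025) showed that the choice of response pairs can reconcile the two objectives. Their main theorem states that, under T-PILAF sampling, $\nabla\mathcal L$ is a negative multiple of $\nabla J$ plus a term quadratic in the reward error. Their proof writes both gradients in a symmetric pairwise form and computes the symmetrized sampling density. It then identifies in that density the reciprocal of the sigmoid derivative, and cancels this against a Taylor expansion of the sigmoid.

In this work, we compare the gradients exactly, without linearizing either one. For a pair of responses, let $t_a$ be the true probability that the first wins, divided by the probability that the model assigns to this event. Define $t_b$ likewise for the second. With $s_a$ the gradient of the first response's implicit reward and $\overline Z_\theta$ a normalizing constant, we show that

$$
-\overline Z_\theta\,\nabla\mathcal L=\mathbb E\big[(t_a-t_b)\,s_a\big],
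\qquad
\beta\,\nabla J=\mathbb E\big[(\log t_a-\log t_b)\,s_a\big].
$$

The theorem follows because $t-1-\log t$ vanishes to second order at $t=1$.

The paper makes three contributions.

- *(Short proof)* We obtain the full gradient alignment theorem from these two identities and one scalar inequality (Section 4.1).
- *(Exact error)* We express the error through the nonnegative function $t-1-\log t$, which also gives a smaller constant.
- *(Statistical guarantees)* The same likelihood ratios give a brief derivation of the accompanying statistical results, with a coverage factor made explicit (Section 4.2).

### 1.1 Related Work

**Sampling Schemes for DPO.** Shi, Zhou and Du (2024) introduced mixtures of tilted samplers that cancel the sigmoid derivative, in a tabular setting. T-PILAF and the alignment theorem are due to Feng et al. (2025). The closest later treatment we know is Theorem 2 of Shi et al. (2025), which gives a version for a single prompt in terms of objectives. It computes $\nabla J$ more briefly than the original, but still relies on the reciprocal sigmoid derivative and a Lagrange remainder for the sigmoid. Our proof replaces that step.

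**Policy Gradient.** Our computation of $\nabla J$ starts from the score-function formula (Williams, 1992), with the second response as a baseline. This device is standard (Kool et al., 2019; Richter et al., 2020), and Shi et al. (2025) use it in the present setting.

**Likelihood Methods.** The function $t-1-\log t$ defines the divergence of Itakura and Saito (1968). We bound it by passing to square roots, as in the usual comparisons with Hellinger distance. Our proof of asymptotic normality is the classical one (van der Vaart, 1998, Chapter 5). Han et al. (2026) give finite-sample guarantees for general comparison designs.

## 2 Problem Setup and Motivation

Section 2.1 describes the preference model, and Section 2.2 defines the two objectives to be compared. The setting is that of Feng et al. (2025).

### 2.1 Policies and Preferences

**Policies.** Prompts $x$ have law $\rho$. Fix a reference policy $\pi_{\rm ref}$ and a coefficient $\beta>0$. Policies $\pi_\phi(y\mid x)$ are indexed by $\phi$ in an open set $\Theta\subset\mathbb R^d$. Each has an implicit reward

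$$
r_\phi(x,y):=\beta\log\frac{\pi_\phi(y\mid x)}{\pi_{\rm ref}(y\mid x)},
$$

which is assumed differentiable in $\phi$. We write $\theta$ for the current parameter and set $s:=\nabla_\phi r_\phi|_{\phi=\theta}$.

**Preference Data.** A pair $(y^a,y^b)$ is drawn from a distribution $\mu(\cdot\mid x)$. For a function $f(x,y)$, put $f_a:=f(x,y^a)$, $f_b:=f(x,y^b)$ and $\Delta f:=f_a-f_b$. Labels follow the Bradley–Terry model with oracle reward $r^\star$. With $\sigma(z)=1/(1+e^{-z})$, the true and modeled probabilities that $y^b$ wins are

$$
p:=\sigma(-\Delta r^\star),\qquad q_\phi:=\sigma(-\Delta r_\phi),\qquad q:=q_\theta .
$$

We write $\mathbb E_\mu$ for expectation over $x\sim\rho$ and a pair from $\mu$. We write $\mathbb E$ when the two responses are instead drawn independently from $\pi_\theta(\cdot\mid x)$.

### 2.2 Motivation: Comparing Two Objectives

Given a prompt weight $w(x)$, the population DPO loss is

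$$
\mathcal L(\phi):=\mathbb E_\mu\Big[w\,\big\{-p\log q_\phi-(1-p)\log(1-q_\phi)\big\}\Big]. \tag{1}
$$

Its empirical version $\widehat{\mathcal L}$ averages over $n$ independent comparisons, with $p$ replaced by the indicator $Y$ that $y^b$ wins.

The oracle objective is the expected reward minus $\beta D_{\rm KL}(\pi_\phi\,\|\,\pi_{\rm ref})$. By the definition of $r_\phi$, it equals

$$
J(\pi_\phi)=\mathbb E_{x\sim\rho}\int (r^\star-r_\phi)(x,y)\,\pi_\phi(y\mid x)\,dy. \tag{2}
$$

We compare the objectives through the likelihood ratios of the two possible labels,

$$
t_a:=\frac{1-p}{1-q},\qquad t_b:=\frac pq .
$$

Exchanging the responses exchanges $t_a$ and $t_b$. Since Bradley–Terry log-odds are reward differences,

$$
\log t_a-\log t_b=\Delta r^\star-\Delta r_\theta. \tag{3}
$$

## 3 The T-PILAF Sampling Scheme

T-PILAF uses two tilts of the current policy,

$$
\pi_\theta^\pm(y\mid x):=\frac{\pi_\theta(y\mid x)\,e^{\pm r_\theta(x,y)}}{Z_\theta^\pm(x)},
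$$

where $Z^\pm_\theta(x)$ are the normalizing constants. With probability $1/(1+Z_\theta^+Z_\theta^-)$, it draws both responses independently from $\pi_\theta$. Otherwise it independently draws $y^a\sim\pi_\theta^+$ and $y^b\sim\pi_\theta^-$. The weight in the loss is

$$
w(x):=\frac{1+Z_\theta^+(x)Z_\theta^-(x)}{\overline Z_\theta},
\qquad
\overline Z_\theta:=1+\mathbb E_{x\sim\rho}\big[Z_\theta^+(x)Z_\theta^-(x)\big].
$$

Adding the two components of the mixture gives

$$
\overline Z_\theta\,w(x)\,\mu(y^a,y^b\mid x)=\pi_\theta(y^a\mid x)\,\pi_\theta(y^b\mid x)\,\big(1+e^{\Delta r_\theta}\big).
$$

The last factor is $1/q$. Thus, for bounded $F(x,y^a,y^b)$,

$$
\overline Z_\theta\,\mathbb E_\mu[wF]=\mathbb E[F/q]. \tag{4}
$$

As in Feng et al. (2025), $\mu$ and $w$ are held fixed when the loss is differentiated.

## 4 Theoretical Analysis

We first state the alignment theorem, which is the main subject of this paper, and then the statistical results. The proofs appear in Appendix A.

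### 4.1 Optimization Considerations

Let $h(t):=t-1-\log t$.

**Theorem 4.1 (Gradient alignment).** *Suppose that $\|r^\star\|_\infty\le R$, and that $\|r_\phi\|_\infty\le R$ and $\sup_{x,y}\|\nabla r_\phi(x,y)\|_2\le G$ for all $\phi\in\Theta$. Under T-PILAF sampling,*

$$
\nabla\mathcal L(\theta)=-\frac{\beta}{\overline Z_\theta}\,\nabla J(\pi_\theta)+T_2,
\qquad
T_2=\frac1{\overline Z_\theta}\,\mathbb E\big[\{h(t_b)-h(t_a)\}\,s_a\big], \tag{5}
$$

*and*

$$
\|T_2\|_2\le\frac{2}{27}\cdot\frac{(1+e^{2R})\,G}{\overline Z_\theta}\;\mathbb E\big[(\Delta r^\star-\Delta r_\theta)^2\big]. \tag{6}
$$

Since $2/27<0.1$, this contains Theorem 4.1 of Feng et al. (2025) together with its quantitative form, their Theorem B.1.

The proof is in Appendix A.1. The logistic gradient contains the residual $p-q$, and by (4) T-PILAF divides it by $q$, producing a likelihood ratio. The policy gradient contains the reward error, which by (3) is a difference of log-likelihood ratios. Identity (5) therefore needs neither the symmetrized density nor an expansion of the sigmoid. An estimate enters only in the passage from (5) to (6).

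### 4.2 Statistical Considerations

Now fix the sampling parameter $\theta$ and let $n\to\infty$. We adopt the regularity conditions of Feng et al. (2025):

1. $r^\star=r_{\theta^\star}$ for some $\theta^\star\in\Theta$.
2. $r_\phi$, $\nabla r_\phi$ and $\nabla^2r_\phi$ are bounded and Lipschitz in $\phi$, uniformly in $(x,y)$.
3. The estimator satisfies $\widehat\theta\to\theta^\star$ and $\sqrt n\,\nabla\widehat{\mathcal L}(\widehat\theta)\to0$ in probability.

Write $\pi^\star:=\pi_{\theta^\star}$ and $\Sigma_\star:=\mathbb E_{x\sim\rho}\operatorname{Cov}_{y\sim\pi^\star(\cdot\mid x)}[\nabla r_{\theta^\star}(x,y)]$. Define

$$
\kappa:=\Big\|\frac1{t_at_b}\Big\|_\infty,\qquad
K:=\Big\|\frac{\pi^\star}{\pi_\theta}\Big\|_\infty,\qquad
C_1:=\kappa K\big(1+\|Z_\theta^+Z_\theta^-\|_\infty\big).
$$

These constants are finite because the rewards are bounded.

**Theorem 4.2.** *Under conditions 1–3, $\nabla J(\pi^\star)=0$ and $\nabla^2J(\pi^\star)=-\Sigma_\star/\beta$. If $\Sigma_\star$ is nonsingular, then T-PILAF sampling gives*

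$$
\sqrt n\,(\widehat\theta-\theta^\star)\xrightarrow{d}\mathcal N(0,\Omega),\qquad \Omega\preceq C_1\Sigma_\star^{-1},
$$

*and, for every $\varepsilon>0$,*

$$
\limsup_{n\to\infty}\mathbb P\Big\{J(\pi^\star)-J(\pi_{\widehat\theta})>\frac{C_1d(1+\varepsilon)}{2\beta n}\Big\}
\le\mathbb P\{\chi_d^2>(1+\varepsilon)d\}
\le e^{-\frac d2(\varepsilon-\log(1+\varepsilon))}.
$$

These are the conclusions of Theorems 4.2 and 4.3 of Feng et al. (2025), with one qualification. Their February 2025 version calls $C_1$ universal, and its proof passes from a covariance under $\pi_\theta$ to one under $\pi^\star$. The factor $K$ accounts for that passage. We prove the theorem in Appendix A.2.1 and show in Appendix A.2.2 that $K$ cannot be omitted.

## 5 Conclusion

T-PILAF divides the on-policy law of a pair by the model's probability of one label. This turns the logistic residual into a likelihood ratio, while the oracle objective involves the logarithm of that ratio. The difference between the two gradients is then given exactly in terms of $t-1-\log t$, and the alignment theorem follows from an elementary bound on this function.

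## Appendix A. Proof of Main Results

The rewards and their gradients are bounded, and $\pi_\phi=e^{r_\phi/\beta}\pi_{\rm ref}$. Dominated convergence therefore justifies differentiating under the integrals below.

### A.1 Optimization Considerations: Proof of Theorem 4.1

#### A.1.1 Derivation of Identity (5)

At $\phi=\theta$, the cross-entropy in braces in (1) has gradient $(p-q)(s_a-s_b)$. Apply (4), and then exchange $y^a$ and $y^b$ in the term containing $s_b$:

$$
\overline Z_\theta\,\nabla\mathcal L(\theta)
=\mathbb E\big[(t_b-1)(s_a-s_b)\big]
=\mathbb E\big[(t_b-t_a)\,s_a\big]. \tag{7}
$$

Next, $\beta\nabla\pi_\theta=s\,\pi_\theta$. Integrating over responses shows that $s$ has conditional mean zero, so $\mathbb E[s_a\mid x,y^b]=0$ by independence. Put $\delta:=r^\star-r_\theta$. The product rule in (2), this mean-zero property, and (3) give in turn

$$
\beta\,\nabla J(\pi_\theta)
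=\mathbb E\big[(\delta_a-\beta)\,s_a\big]
=\mathbb E\big[(\delta_a-\delta_b)\,s_a\big]
=\mathbb E\big[(\log t_a-\log t_b)\,s_a\big]. \tag{8}
$$

Adding (7) and (8) proves (5).

#### A.1.2 Proof of Bound (6)

Put $M:=1+e^{2R}$, so that $p,q\ge1/M$. The function $v\mapsto h(v^2/q)$ and its first derivative vanish at $v=\sqrt q$. Between $\sqrt q$ and $\sqrt p$, its second derivative $2/q+2/v^2$ lies in $[0,4M]$. Hence

$$
0\le h(t_b)\le 2M\,(\sqrt p-\sqrt q)^2\le\frac{2M}{27}\,(\Delta r^\star-\Delta r_\theta)^2. \tag{9}
$$

The last step holds because $\{(\sqrt\sigma)'\}^2=\sigma\cdot\frac{1-\sigma}2\cdot\frac{1-\sigma}2\le\frac1{27}$, by the AM–GM inequality.

By symmetry, (9) also holds for $h(t_a)$. Both quantities are nonnegative, so the right side of (9) bounds $|h(t_b)-h(t_a)|$. Substituting this and $\|s_a\|_2\le G$ into (5) proves (6). ∎

### A.2 Statistical Considerations

#### A.2.1 Proof of Theorem 4.2

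**Information matrix.** One comparison contributes $w\,(Y-q_\phi)\,\Delta\nabla r_\phi$ to the empirical gradient. Put $g:=\Delta\nabla r_{\theta^\star}$. At $\phi=\theta^\star$, the residual $Y-q_\phi=Y-p$ has conditional mean zero. The contribution is therefore centered, and its expected Jacobian $A$ and covariance $B$ are

$$
A=\mathbb E_\mu\big[w\,p(1-p)\,gg^\top\big],\qquad
B=\mathbb E_\mu\big[w^2p(1-p)\,gg^\top\big]\preceq\|w\|_\infty A.
$$

Exchanging the responses fixes $t_at_b\,gg^\top$ and sends $1-q$ to $q$. Together with (4), this yields

$$
\overline Z_\theta A
=\mathbb E\big[(1-q)\,t_at_b\,gg^\top\big]
=\tfrac12\,\mathbb E\big[t_at_b\,gg^\top\big]
\succeq\frac1\kappa\,\mathbb E_{x}\operatorname{Cov}_{\pi_\theta}[\nabla r_{\theta^\star}]
\succeq\frac{\Sigma_\star}{\kappa K}. \tag{10}
$$

For the last step, apply $\operatorname{Var}_\pi f=\min_c\mathbb E_\pi(f-c)^2$ and $\pi^\star\le K\pi_\theta$ to each linear functional $f$ of $\nabla r_{\theta^\star}$. In particular, $A$ is invertible whenever $\Sigma_\star$ is.

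**Asymptotic normality.** With probability tending to one, the segment from $\theta^\star$ to $\widehat\theta$ lies in $\Theta$. Let $A_n$ be the average of $\nabla^2\widehat{\mathcal L}$ along it, so that

$$
\nabla\widehat{\mathcal L}(\widehat\theta)-\nabla\widehat{\mathcal L}(\theta^\star)=A_n(\widehat\theta-\theta^\star).
$$

Condition 2 gives $A_n=\nabla^2\widehat{\mathcal L}(\theta^\star)+O(\|\widehat\theta-\theta^\star\|_2)$. By consistency and the law of large numbers, $A_n\to A$ in probability. Condition 3, the central limit theorem and Slutsky's lemma now give the normal limit, with

$$
\Omega=A^{-1}BA^{-1}\preceq\|w\|_\infty A^{-1}.
$$

This argument applies to any $\mu$ and bounded $w\ge0$ for which $A$ is invertible, so it also proves Lemma 4.4 of Feng et al. (2025). For T-PILAF, (10) gives $\Omega\preceq C_1\Sigma_\star^{-1}$.

**Value gap.** The first equality in (8) and the mean-zero property hold at every parameter. Thus $\beta\nabla J(\pi_\phi)=\mathbb E_{x,\,y\sim\pi_\phi}[(r^\star-r_\phi)\nabla r_\phi]$. For $\phi=\theta^\star+v$ with $v\to0$, condition 2 gives, uniformly in $(x,y)$,

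$$
r^\star-r_\phi=-v^\top\nabla r_{\theta^\star}+O(\|v\|_2^2),\qquad
\nabla r_\phi=\nabla r_{\theta^\star}+O(\|v\|_2),\qquad
\frac{\pi_\phi}{\pi^\star}=1+O(\|v\|_2).
$$

It follows that $\beta\nabla J(\pi_\phi)=-\Sigma_\star v+O(\|v\|_2^2)$, which proves the gradient and Hessian formulas. Integrating along the segment gives $J(\pi^\star)-J(\pi_\phi)=v^\top\Sigma_\star v/(2\beta)+O(\|v\|_2^3)$. Consequently, with $\xi\sim\mathcal N(0,I_d)$,

$$
2\beta n\,\{J(\pi^\star)-J(\pi_{\widehat\theta})\}
\xrightarrow{d}\xi^\top\Sigma_\star^{1/2}\Omega\,\Sigma_\star^{1/2}\xi\le C_1\|\xi\|_2^2 .
$$

The portmanteau theorem and the continuity of the $\chi_d^2$ law give the first tail inequality. The second is Markov's inequality for $e^{\lambda\chi_d^2}$, whose mean is $(1-2\lambda)^{-d/2}$, at $\lambda=\varepsilon/(2+2\varepsilon)$. ∎

#### A.2.2 Necessity of the Coverage Factor

Take one prompt, responses $\{0,1\}$, and $\pi_\phi(1)=\sigma(\phi)$ on $\Theta=(-2k,2k)$. Let $\theta=k$, $\theta^\star=0$, $\pi_{\rm ref}=\pi_\theta$ and $\beta=1/k$. Conditions 1 and 2 hold. The maximum likelihood estimator satisfies condition 3, since it is an affine function of the empirical log-odds among comparisons of distinct responses.

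Here $r_\theta=0$, so $Z_\theta^\pm=w=1$ and $\kappa=1/(4\sigma'(1))$ for every $k$. The responses differ with probability $2\sigma'(k)$, and in that case $g=\pm\beta$ and $p(1-p)=\sigma'(1)$. Therefore $A=B=2\beta^2\sigma'(k)\sigma'(1)$, while $\Sigma_\star=\beta^2/4$. It follows that

$$
\Omega\,\Sigma_\star=\frac1{8\,\sigma'(1)\,\sigma'(k)}\longrightarrow\infty\qquad\text{as }k\to\infty .
$$

The other factors in $C_1$ do not depend on $k$, so the covariance bound fails if $K$ is removed.
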